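# DELIBERATION WITH FEW ANECDOTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much evidence must agents disclose in order to pool what they know? In the overlapping clues model, Bayesian agents who exchange only posteriors can miss the omniscient forecast forever. The anecdote protocol, in which each posterior comes with one uniformly random clue, is known to have error decaying like $(1-1/k)^t$ when the agents hold at most $k$ of $n$ clues. We first prove that the same protocol, with a suitable use of its public coin, has error decaying like $e^{-ct}$ for an absolute constant $c$. Thus $O(\log k+\log\log n)$ exchanges suffice, whereas another natural use of the coin needs $\Omega(k)$. We then prove that a single anecdote, chosen with private randomness, brings the error to exactly zero in three rounds. Finally, we show that one anecdote each is enough for any number of agents. All three results hold for every allocation of clues and every finite clue alphabet.

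## 1 INTRODUCTION

A forecaster who cites a report tells her colleague what the report says. She also tells him which report she chose to cite. That choice changes his view of what else she has read, and the size of the change depends on what he has read himself. His next forecast can therefore tell her about documents that neither of them has mentioned.

Anonymous (2026) introduced a model of deliberation in which two agents hold overlapping sets of at most $k$ clues. For symmetric binary clues, that paper proves that belief exchange has an error floor, and that adding one random clue to each report removes it. Its analysis credits an anecdote with settling the one clue that is shown. The guarantee therefore needs a number of exchanges of order $k$, by which time the agents could have listed all their evidence. The next example shows that an anecdote can do much more.

**Example 1.1.** Five reports concern an event of prior probability 50%, and each is independently right with probability 0.8. Alice has read reports 1, 2, 3, which say YES, NO, YES. Bob has read reports 3, 4, 5, which say YES, NO, NO. They know that each has three reports and that exactly one is shared, and their opening beliefs reveal their YES counts. Alice shows report 1, which Bob has not read.

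If she picked it with a fair private die, Bob's belief is now 60%, whichever report is shared, and she learns nothing from it. Suppose instead that she picks report $j$ with probability proportional to $j$. Then Bob's belief is 57.0%. Had report 2 been the shared one, it would have been 61.4% or 63.4%. So Alice identifies the shared report and announces the omniscient forecast, 20%.

**Our results.** We use anecdotes to break the symmetry among the clues, after which honest posteriors carry most of the information.

First, we keep the anecdote protocol as it is: public coins, honest posteriors, and one uniformly distributed clue per round. We specify only how the coin selects the clue. The contraction factor $1-1/k$ then improves to an absolute constant (Theorem 3.2 and Corollary 3.3). Some such specification is necessary, since selecting the first clue in a random order takes linearly many rounds (Proposition 3.4).

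Second, we let the sender randomize privately, as in Example 1.1. One anecdote then suffices for zero error (Theorem 3.10), and the belief floor shows that this number is optimal. For $N$ agents, one anecdote each suffices (Theorem 3.12).

### 1.1 Related work

Our results connect the theory of Bayesian agreement with communication about distributed evidence.

**Agreement and aggregation.** Exchanging posteriors leads to agreement (Aumann, 1976; Geanakoplos & Polemarchakis, 1982; Aaronson, 2004). The agreed belief is accurate under conditional independence (Kong & Schoenebeck, 2022) or a substitutes condition (Frongillo et al., 2023). Overlapping clues can violate both.

Geanakoplos & Polemarchakis (1982) observed that posteriors reveal the pooled information when the prior is generic, and Theorems 3.10 and 3.12 build on that idea. Here the prior is fixed and may be highly symmetric, and only the choice of anecdote is perturbed. Shi et al. (2026) also use a posterior as an invertible summary of evidence, in a parity model with distinct partial sums.

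**Communicating evidence.** The closest work is Anonymous (2026), whose bound is the best we know for this protocol. Chu & Shen (2026) measure the information lost when language models report only probabilities. With unrestricted messages, disjointness of two $k$-element sets can be decided, and their intersection found, with $O(k)$ bits (Håstad & Wigderson, 2007; Brody et al., 2014). Our agents may state only their true beliefs, single clues and membership bits, and we count exchanges rather than bits. Our main outside tool is the quadratic Littlewood–Offord theorem of Kwan & Sauermann (2025).

## 2 OVERLAPPING CLUES AND THE ANECDOTE PROTOCOL

We use the model of Anonymous (2026), without its assumption that the allocation is exchangeable. We write $\log$ for the binary logarithm.

**Definition 2.1 (Overlapping clues).** A state $\theta\in\{0,1\}$ has prior log-odds $l_0\in\mathbb R$. Given $\theta$, the clues $s_1,\dots,s_n$ are i.i.d. with a strictly positive mass function $f_\theta$ on a countable alphabet $\mathcal S$. An *allocation* draws $A,B\subseteq[n]$ independently of the state and the clues. Alice sees the *arrangement* $x=\{(j,s_j):j\in A\}$, and Bob sees $y=\{(j,s_j):j\in B\}$.

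Put $l(s)=\ln(f_1(s)/f_0(s))$ and $L_S=\sum_{j\in S}l(s_j)$. The *omniscient forecast* is the log-odds of $\theta=1$ given $(x,y)$:

$$L^\star=l_0+L_A+L_B-L_{A\cap B}. \tag{1}$$

**Definition 2.2 (Anecdote protocol).** Round 0 publishes both posteriors, and hence $L_A$ and $L_B$. Alice is the sender in odd rounds and Bob in even rounds. The sender states her current posterior and shows an *anecdote* $(j,s_j)$, a clue of hers that nobody has announced. The receiver says whether he holds it. An agent who runs out of unannounced clues says so, and the protocol stops at the end of that round.

If the protocol stops, all shared clues are public and both agents know $L^\star$. The transcript $H_t$ includes the public coins of rounds $1,\dots,t$. A selection rule is *uniform* if, conditional on $(\theta,x,y,H_{t-1})$, the anecdote of round $t$ is uniform among the sender's unannounced clues.

**Definition 2.3 (Error).** The error after round $t$ is

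$$R_t=\mathbb E[\mathrm{Var}(L^\star\mid x,H_t)]+\mathbb E[\mathrm{Var}(L^\star\mid y,H_t)].$$

**Known bounds.** Under $\mathrm{BSC}(\rho)$, each clue is a bit that equals $\theta$ with probability $\rho\in(1/2,1)$, and we put $\lambda=\ln\frac{\rho}{1-\rho}$. The allocation $\mathcal D(k_A,k_B)$ is uniform on pairs of sets of the given sizes, and $\mathcal D(k_A,k_B,m)$ conditions it on $|A\cap B|=m$. Under the latter, for every prior, exchanging posteriors alone gives

$$R_t\ge 8\lambda^2\rho^2(1-\rho)^2\min\{m,k_A-m,k_B-m\}\qquad(t\ge0) \tag{2}$$

(Anonymous, 2026, Corollary 3.3). For exchangeable allocations with $|A|,|B|\le k$ and $m=|A\cap B|$, uniform anecdotes drawn with public coins give

$$R_t\le\lambda^2\big(8\rho(1-\rho)\mathbb E[m]+2\mathbb E[m^2]\big)(1-1/k)^t \tag{3}$$

(Anonymous, 2026, Theorem 3.8 and Corollary 3.9).

**Notation.** Let $P(x,y)$ be the law of the arrangements. Call $x,y$ *compatible* if $P(x,y)>0$. The *label* $p(x,y)$ is $\Pr[\theta=1\mid x,y]$ for compatible pairs, and the symbol $\bot$ otherwise.

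In a public-coin protocol, each message is a function of the speaker's arrangement, the coins and the earlier messages. So the pairs consistent with a transcript form a rectangle $\mathcal X\times\mathcal Y$, and conditioning on the transcript just restricts the law of $(\theta,x,y)$ to that rectangle.

## 3 SELECTION RULES, PUBLIC AND PRIVATE

We first select anecdotes with public coins alone (Section 3.1), and then with private randomness (Section 3.2). The proofs are in the appendices.

### 3.1 THE LOOKUP RULE

**Definition 3.1 (Lookup rule).** The rule uses two kinds of draw, each with a fresh public coin.

- In a *table draw*, the coin assigns to every arrangement with an unannounced clue a uniformly random such clue, independently across arrangements. The sender shows the entry for her own arrangement.
- In a *keyed draw*, the sender has a key $w$ in a public finite set $\mathcal W$. The coin supplies independent uniform scores $U_{w'}(j)\in[0,1]$ for all $w'\in\mathcal W$ and $j\in[n]$. She shows her unannounced clue of least score $U_w(j)$.

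The rounds are grouped into blocks with parameters $T=8,16,32,\dots$. Stage 1 of a block has $T$ table draws. Stages 2 and 3 each have $128T$ keyed draws, with the keys defined in Appendix A.1.

Both draws are uniform, so the lookup rule implements the protocol analyzed in (3). The following theorem is our main result.

**Theorem 3.2 (Decay at a constant rate).** *There are absolute constants $C,c>0$ with the following property. Let $\mathcal S$ be finite, and take any allocation with $|A|,|B|\le k$. Put $h=k\log(|\mathcal S|n+1)$ and $\lambda=\max_s|l(s)|$, and let $V$ be the number of possible values of $L_{A\cap B}$. After $t$ rounds under the lookup rule, both agents can name $L^\star$ exactly, except with probability $C(h+V)e^{-ct}$. Moreover,*

$$R_t\le 8C\lambda^2k^2(h+V)\,e^{-ct}.$$

In general $V\le(k+1)^{|\mathcal S|}$. For symmetric binary clues $V\le2k+1$, which gives the direct comparison with (3).

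**Corollary 3.3 (Logarithmically many exchanges).** *Under $\mathrm{BSC}(\rho)$ and any allocation with $|A|,|B|\le k$, the lookup rule satisfies*

$$R_t\le C'\lambda^2k^3\log(2n+1)\,e^{-ct}$$

*for an absolute constant $C'$. Hence $R_t\le\varepsilon\lambda^2$ after $O(1+\log(k/\varepsilon)+\log\log(2n+1))$ exchanges, for every $\varepsilon\in(0,1)$.*

We have not optimized $c$, and the gain is for large $k$. For fixed $\varepsilon$, the number of exchanges is $O(\log k)$ whenever $n\le2^{\mathrm{poly}(k)}$. No such bound can hold for all uniform rules. The *order rule*, which is min-wise sampling (Broder, 1997), draws a fresh public random order of $[n]$ in each round and shows the sender's first unannounced clue.

**Proposition 3.4 (A slow uniform rule).** *Under $\mathrm{BSC}(\rho)$ and $\mathcal D(k,k,m)$, the order rule satisfies*

$$R_t\ge8\lambda^2\rho^2(1-\rho)^2\big(\min\{m,k-m\}-3t\big).$$

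The two rules produce the same distribution of announced clues. Yet for $m=k/2$, one needs $\Omega(k)$ exchanges and the other only logarithmically many.

**Remark 3.5 (Precision).** As in (2) and (3), posteriors are reported exactly. Theorem 3.2 does not depend on irrational parameters. Take $\mathrm{BSC}(\rho)$, either uniform allocation, and fixed rational values of $\rho$ and the prior probability. Every posterior is then a ratio of two sums, each of at most $2^{h+1}$ integers of size $2^{O(k)}$, so it has $O(k\log(2n))$ bits.

The proof rests on three lemmas. Within Stage 1 of a block, let *turn* $\tau$ consist of the sender's membership reply for round $\tau-1$ (if $\tau\ge2$), then her posterior and anecdote for round $\tau$. It includes any declaration that she has run out of clues. Call her the *speaker* and the other agent the *listener*.

Consider the listener's belief just before turn $\tau$, once he has seen the table of round $\tau$. Let $q_\tau$ be the probability it gives to the speaker's true arrangement. Let $2^{-\sigma_\tau}$ be the probability it gives to what she then says. We call $\sigma_\tau$ the *surprise* of the turn.

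The first lemma says that a report by a very uncertain agent either surprises the listener or reveals the label.

**Lemma 3.6 (Unsurprising reports reveal the label).** *For $2\le\tau<T$ and $v>0$, the listener of turn $\tau$ can compute a guess $g_{\tau,v}$ after that turn such that*

$$\Pr\big[\text{no stop in Stage 1},\ q_{\tau+1}\le2^{-v},\ \sigma_\tau\le v/6,\ g_{\tau,v}\ne p(x,y)\big]\le C_1\sqrt h\,2^{-v/12},$$

*where $C_1$ is an absolute constant.*

The second supplies the reason: after a table draw, two sufficiently different arrangements rarely yield the same posterior. If Bob holds $y$ and knows that Alice's arrangement lies in $F$, his posterior is

$$b_F(y)=\frac{\sum_{z\in F}P(z,y)\,p(z,y)}{\sum_{z\in F}P(z,y)},$$

where $0\cdot\bot=0$. For an integer $K\ge1$, call $F$ *$K$-rich* for $(y,y')$ if:

- **(R1)** more than $K$ elements $z\in F$ have $p(z,y)\ne p(z,y')$, with $\bot$ counted as a value;
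- **(R2)** for every real $a$, more than $K$ elements $z\in F$ have $p(z,y)\notin\{a,\bot\}$ or $p(z,y')\notin\{a,\bot\}$.

**Lemma 3.7 (Posteriors rarely collide).** *Fix $x$ compatible with both $y$ and $y'$. Let $F$ be a random subset of a finite set of arrangements that contains $x$, and contains each other element independently with probability at most $1/2$. Then, for an absolute constant $C_2$,*

$$\Pr[F\text{ is }K\text{-rich for }(y,y')\text{ and }b_F(y)=b_F(y')]\le C_2/\sqrt K.$$

The third lets the agents compare their surprises and share the resulting guess.

**Lemma 3.8 (Keys can be read).** *If an agent makes $r$ keyed draws with one key $w\in\mathcal W$, the other can estimate $w$ so that the probability of a wrong estimate and no stop is at most $|\mathcal W|e^{-r/32}$.*

### 3.2 THE SALIENCE RULE

We now extend the model by giving the sender a private die. She uses the choice rule of Luce (1959).

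**Definition 3.9 (Salience rule).** Fix public *saliences* $\gamma\in(0,\infty)^n$, and write $\gamma(A)=\sum_{j\in A}\gamma_j$. In round 1, Alice privately picks $j\in A$ with probability $\gamma_j/\gamma(A)$ and shows that clue.

**Theorem 3.10 (One anecdote suffices).** *Take any countable alphabet and any allocation. For Lebesgue-almost every $\gamma$, the salience rule gives $R_3=0$. This holds even if rounds 2 and 3 contain only posteriors.*

For instance, the public coin may draw the saliences independently and uniformly from $[1,1+\varepsilon]$, for any $\varepsilon>0$. The anecdote is then uniform in the sense of Section 2. By (2), the number of anecdotes cannot be lowered to zero.

**Remark 3.11 (The private die is needed).** With public coins alone, one anecdote and any number of posteriors need not give zero error. Take $\mathrm{BSC}(\rho)$ and $\mathcal D(2,2)$ with $n\ge6$. Fix the coin, and consider the event that all held clues equal 1. Until the anecdote, symmetry makes all index pairs produce the same reports.

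Say that Alice shows the anecdote. As $\binom n2>2n$, there are an index $j$ and a set $D$ with $|D|\ge3$ such that she shows $j$ exactly on the pairs $\{j,i\}$ with $i\in D$. Permutations of $D$ preserve the rectangle after this anecdote, the reply, and every later posterior. They act transitively on her remaining pairs, so her reports never distinguish them. When $B\subset D$, Bob never learns whether a clue is shared.

For $N$ agents, the allocation draws $A_1,\dots,A_N$, and $L^\star=l_0+L_{A_1\cup\dots\cup A_N}$. Give agent $i$ her own public saliences $\gamma^i(j,s)>0$, indexed by clue and value.

**Theorem 3.12 (Many agents).** *Take any finite alphabet, any $N$ and any allocation. After round 0, let each agent who holds a clue show one, chosen privately and independently with probability proportional to its salience. Then let all agents state their posteriors simultaneously. For almost every choice of saliences, $L^\star$ is a function of the public transcript.*

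## 4 CONCLUSION

Bayesian agents can recover the omniscient forecast while showing a vanishing fraction of their clues. Logarithmically many anecdotes suffice with public coins, and one suffices with a private die. These guarantees rely on exact reports and on full inference from the choice of anecdote, and we make no claim of computational efficiency. It remains open whether a bounded number of anecdotes always suffices with public coins, and what happens for continuous clues.

## A PROOFS FOR THE PUBLIC-COIN RULES

### A.1 Proof of Theorem 3.2

Fix a block with parameter $T$, and condition on the transcript at its start. A stop reveals $L^\star$, so every failure event below is understood to include the event that the protocol does not stop during the block.

**Accumulated surprise.** Set $\sigma_\tau=0$ for turns that do not take place. Define

$$W_\tau=\sigma_\tau+\sigma_{\tau+2}+\sigma_{\tau+4}+\cdots,\qquad Z_\tau=W_\tau+W_{\tau+1},$$

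where only turns up to $T$ are counted. The listener of turn $\tau$ knows $W_\tau$ at the end of Stage 1.

Given the table and the past, a turn is a function of the speaker's arrangement. It therefore multiplies the listener's probability of the true arrangement by $2^{\sigma_\tau}$. His own turns leave that probability unchanged. Hence $2^{-W_\tau}$ is the mass, under his belief before turn $\tau$, of the speaker's arrangements that remain consistent through turn $T$. In particular,

$$q_\tau\le2^{-W_\tau}. \tag{4}$$

Each agent has at most $2^h$ possible arrangements. So $\mathbb E W_1$ and $\mathbb E W_2$ are bounded by conditional entropies that are at most $h$, and $\mathbb E Z_1\le2h$.

**The keys.** Put $\kappa=T/8$. For $2\le\tau\le T/2$, let $v_\tau$ be the largest element of

$$\mathcal V=\{0,\kappa,2\kappa,4\kappa,\dots,2^T\kappa\}$$

that is at most $W_{\tau+1}$. The speaker of turn $\tau$ knows $v_\tau$. An agent's Stage 2 key is the list of the $v_\tau$ over her own turns. This list is nonincreasing, has length at most $T/4$, and uses $T+2$ symbols, so there are at most $4^T$ keys.

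Call a turn $2\le\tau\le T/2$ *decisive* if $v_\tau>0$ and $\sigma_\tau\le v_\tau/6$. Its listener can test this once she has read the other agent's key. After Stage 2, each agent acts as follows.

- **(a)** She is the listener of exactly one $\tau\in\{T/2,T/2+1\}$. If $W_\tau<\kappa$, she takes the other agent's most probable arrangement at the end of turn $T$, and guesses the resulting label.
- **(b)** Otherwise, if she listened to a decisive turn, she guesses $g_{\tau,v_\tau}$ for the first such $\tau$.
- **(c)** Otherwise she makes no guess.

By (1), a label corresponds to a value of $L_{A\cap B}$. Her Stage 3 key is this value, or "none" if she has no guess or the value is impossible. There are $V+1$ keys. At the end of the block, both agents adopt Alice's guess if she has one, and Bob's otherwise.

**Four unlikely events.**

1. The event $Z_1\ge(13/12)^{T/4}$ has probability at most $2h(12/13)^{T/4}$, by Markov's inequality.

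2. Some key is misread with probability at most $2(4^T+V+1)e^{-2T}$, by Lemma 3.8 with $r=64T$.

3. The event in Lemma 3.6 occurs for some $2\le\tau\le T/2$ and some positive $v\in\mathcal V$ with probability at most $T(T+1)C_1\sqrt h\,2^{-T/96}$.

4. Rule (a) selects a wrong arrangement with probability at most $4\cdot2^{-T/8}$.

To verify the last bound, fix $\tau\in\{T/2,T/2+1\}$. Its speaker makes at least $T/4$ table draws from turn $\tau$ on. A wrong arrangement survives a draw that does not stop the protocol only if it has at least two unannounced clues and its independent table entry matches the anecdote. This has conditional probability at most $1/2$.

Under the listener's belief before turn $\tau$, the wrong survivors thus have expected mass at most $2^{-T/4}$. Except with probability $2^{\kappa+1-T/4}=2\cdot2^{-T/8}$, their mass is below $2^{-\kappa-1}$. If $W_\tau<\kappa$, all survivors together have mass above $2^{-\kappa}$. The true arrangement then carries more than half of it and is selected.

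The four probabilities sum to at most $C_3(h+V)e^{-c_3T}$ for absolute constants $C_3,c_3>0$. Suppose that none of the events occurs. Guesses from (a) are then correct. Guesses from (b) are correct too, because (4) gives $q_{\tau+1}\le2^{-v_\tau}$.

**Someone has a guess.** Suppose that neither agent does. Then $W_{T/2},W_{T/2+1}\ge\kappa$, so $W_\tau\ge\kappa$ for every $\tau\le T/2+1$. Also $W_\tau\le Z_1<2^T\kappa$. Hence $v_\tau>W_{\tau+1}/2$ for $2\le\tau\le T/2$. None of these turns is decisive, so $\sigma_\tau>W_{\tau+1}/12$. For $\tau=2,4,\dots,T/2-2$, this gives

$$Z_\tau-Z_{\tau+2}=\sigma_\tau+\sigma_{\tau+1}>\frac{Z_{\tau+1}}{12}\ge\frac{Z_{\tau+2}}{12}.$$

Since $Z_{T/2}\ge2\kappa\ge2$, we obtain $Z_1\ge Z_2\ge2(13/12)^{T/4-1}>(13/12)^{T/4}$. This is the first excluded event, a contradiction. So both agents end the block with the correct value.

**From blocks to rounds.** A block has $257T$ rounds. If the last block scheduled to finish by round $t$ has parameter $T$, then $t<257\cdot4T$. The failure probability is therefore at most $C(h+V)e^{-ct}$ with $c=c_3/1028$. Enlarging $C$ covers the rounds before the first block ends.

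Each agent may always output a possible value of $L_{A\cap B}$, and these values lie in $[-\lambda k,\lambda k]$. A wrong output thus has squared error at most $4\lambda^2k^2$. Conditional expectation minimizes squared error, so summing over the two agents gives the bound on $R_t$. □

### A.2 Proofs of the lemmas

*Proof of Lemma 3.6.* By symmetry, let Alice speak in turn $\tau-1$. Condition on everything said up to and including her posterior in that turn, and on the earlier coins, but not on that round's table. Let $\mathcal X\times\mathcal Y$ be the current rectangle, and let $\mu$ be $P$ conditioned on it. All events below include the event that her anecdote does not stop the protocol.

Let $F\subseteq\mathcal X$ be the set of arrangements that would show the same anecdote without stopping. Given $x$ and the anecdote, $F$ contains $x$ and contains each other arrangement independently with probability at most $1/2$.

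Let $\nu$ be $\mu$ conditioned on $F\times\mathcal Y$. Call a compatible pair $(x,y)$ *light* if $\nu(x\mid y)\le2^{-v}$. For the true pair, $\nu(x\mid y)=q_{\tau+1}$.

For the analysis, draw $y'$ from $\mu(\cdot\mid x)$, independently of $y$ and the table. Let $\mathcal E$ be the event that $(x,y)$ and $(x,y')$ are light, their labels differ, and $b_F(y)=b_F(y')$. We claim that

$$\Pr[\mathcal E]\le C_4\,h\,2^{-v/3}. \tag{5}$$

Take $K=\lceil2^{2v/3}\rceil$, and split $\mathcal E$ into three cases.

*Case 1: $F$ is $K$-rich.* Condition on $x,y,y'$ and the anecdote. Lemma 3.7 bounds the contribution by $C_2/\sqrt K$.

In the other two cases, condition instead on the table and the anecdote. Then $F$ is fixed, and each of $(x,y)$ and $(x,y')$ has law $\nu$.

*Case 2: (R1) fails.* Define the pseudometric

$$d(y,y')=|\{z\in F:p(z,y)\ne p(z,y')\}|,$$

so that $d(y,y')\le K$ in this case. As in the exponential mechanism (McSherry & Talwar, 2007), consider the distribution

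$$\omega_y(u)=e^{-d(y,u)/K}/\Omega_y\qquad(u\in\mathcal Y).$$

The normalizer satisfies $\Omega_y\ge1$. The entropy of $\omega_y$, in nats, equals $\sum_u\omega_y(u)d(y,u)/K+\ln\Omega_y$, and it is at most $\ln|\mathcal Y|\le h$. So the function

$$\psi(z,y)=\sum_u\omega_y(u)\,\mathbf 1\{p(z,y)\ne p(z,u)\}$$

satisfies $\sum_{z\in F}\psi(z,y)\le Kh$ for every $y$. It follows that

$$\mathbb E_\nu\big[\psi(x,y)\,\mathbf 1\{(x,y)\text{ is light}\}\big]\le Kh\,2^{-v}.$$

If $d(y,y')\le K$, the triangle inequality gives $\omega_y\le e^2\omega_{y'}$. If also $p(x,y)\ne p(x,y')$, then every $p(x,u)$ differs from at least one of these labels. Averaging over $u\sim\omega_y$ yields

$$1\le\psi(x,y)+e^2\psi(x,y').$$

This case therefore contributes at most $(1+e^2)Kh\,2^{-v}$.

*Case 3: (R2) fails.* Call a real number $a$ *dominant* for $y$ if at most $K$ elements $z\in F$ have $p(z,y)\notin\{a,\bot\}$. Call $z\in F$ *rare* for $y$ if $p(z,y)\notin\{a,\bot\}$ for some dominant $a$.

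At most $2K$ elements are rare for $y$. This is clear if there is at most one dominant value. If there are two or more, then at most $2K$ elements of $F$ are compatible with $y$ at all.

When (R2) fails, some $a$ is dominant for both $y$ and $y'$. The two labels at $x$ differ, so $x$ is rare for $y$ or for $y'$. Since both pairs are light, this case contributes at most $4K2^{-v}$.

Adding the three contributions proves (5).

Now define the guess. Given $x$ and $F$, Alice partitions Bob's compatible arrangements into cells according to the value of $b_F$. Bob's posterior identifies a cell. Among the light arrangements in that cell, she selects the label of greatest $\mu(\cdot\mid x)$-mass, breaking ties in a fixed way. If there are none, she guesses arbitrarily.

For a cell $\beta$, let $\delta_\beta$ be the mass of its light arrangements whose label is not the selected one. Every light arrangement in the cell differs in label from light arrangements of mass at least $\delta_\beta$ in the cell. Hence

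$$\mathbb E\sum_\beta\delta_\beta^2\le\Pr[\mathcal E].$$

Bob's turn includes his posterior, so $\sigma_\tau\le v/6$ implies that the true cell has mass at least $2^{-v/6}$. There are at most $2^{v/6}$ such cells. By Cauchy–Schwarz and (5), the probability in the lemma is at most

$$2^{v/12}\Big(\mathbb E\sum_\beta\delta_\beta^2\Big)^{1/2}\le\sqrt{C_4h}\;2^{-v/12}.\qquad\square$$

*Proof of Lemma 3.7.* We use the following result of Kwan & Sauermann (2025; Theorem 1.1 in the arXiv version), written for bits in place of signs.

> Let $Q$ be a real polynomial of degree at most two in independent fair bits, and let $r\ge1$ be an integer. If no assignment to $r-1$ of the bits determines the value of $Q$, then $\Pr[Q=0]\le C_0/\sqrt r$, where $C_0$ is an absolute constant.

By enlarging $C_2$, we may assume $K\ge5$. Generate $F$ in two steps. First form $F^+\ni x$, including each other element with twice its probability. Then keep each $z\in F^+\setminus\{x\}$ according to an independent fair bit $\xi_z$. If $F$ is $K$-rich, so is $F^+$. It suffices to fix a $K$-rich $F^+$ and bound the probability of a collision.

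Define

$$M_z=\begin{pmatrix}P(z,y)p(z,y)&P(z,y')p(z,y')\\ P(z,y)&P(z,y')\end{pmatrix},\qquad Q(\xi)=\det\Big(M_x+\sum_{z\in F^+\setminus\{x\}}\xi_zM_z\Big).$$

Both denominators of the posteriors are positive because $x\in F$. So $b_F(y)=b_F(y')$ exactly when $Q(\xi)=0$. We show that the quoted theorem applies with $r=K-4$.

Suppose that fixing $K-5$ bits makes $Q$ constant. For distinct free $z,z'$, the coefficient of $\xi_z\xi_{z'}$ must vanish. This coefficient is

$$\langle M_z,M_{z'}\rangle:=\det(M_z+M_{z'})-\det M_z-\det M_{z'},$$

a symmetric bilinear form on a four-dimensional space, with $\langle M,M\rangle=2\det M$. Pairwise orthogonal matrices of nonzero determinant are linearly independent. So at most four free $z$ have $\det M_z\ne0$. Fix their bits as well.

Let $U$ be the set of remaining free $z$ with $M_z\ne0$. Counting $x$, we have set aside at most $K$ elements, and an element with $M_z=0$ witnesses neither (R1) nor (R2). So $U$ contains a witness for (R1), and a witness for (R2) for every $a$.

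For $z\in U$ the matrix has rank one:

$$M_z=\binom{p_z}{1}\eta_z,\qquad\eta_z=\big(P(z,y),P(z,y')\big)\ne0.$$

Orthogonality reads $(p_z-p_{z'})\det(\eta_z;\eta_{z'})=0$. By (R2), the numbers $p_z$ are not all equal. Two elements with different $p_z$ have proportional rows $\eta_z$. Two with the same $p_z$ have rows proportional to that of a third element with a different value. Hence all the rows are proportional.

The witness for (R1) has determinant zero, so it is compatible with exactly one of $y,y'$, say $y$. Then $P(z,y')=0$ for all $z\in U$. The second column of the matrix in $Q$ is therefore a constant $D\binom{\beta}{1}$, with $D\ge P(x,y')>0$. So

$$Q=\text{constant}+D\sum_{z\in U}\xi_z\,P(z,y)\,(p_z-\beta).$$

Some $p_z$ differs from $\beta$, so $Q$ is not constant. This contradiction gives $\Pr[Q=0]\le C_0/\sqrt{K-4}\le C_2/\sqrt K$. □

*Proof of Lemma 3.8.* For each $w'\in\mathcal W$, the receiver counts the draws in which the announced index $j$ has $U_{w'}(j)\le1/2$. For $w'\ne w$, each draw is counted with conditional probability $1/2$. For $w'=w$, this probability is at least $3/4$ whenever the sender has two or more unannounced clues.

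A draw from a single clue stops the protocol. For that draw, and for draws cancelled by a stop, set the indicator to 1 for $w$ and to 0 for the other keys. This changes nothing on the event of no stop.

By the Azuma–Hoeffding inequality, each count falls on the wrong side of $5r/8$ with probability at most $\exp(-2(r/8)^2/r)=e^{-r/32}$. The receiver outputs a key whose count exceeds $5r/8$, and a union bound finishes the proof. □

### A.3 Proof of Proposition 3.4

Put $d=\min\{m,k-m\}$. We may assume $t\le d/3$, so the protocol does not stop. Let $E_t$ be the set of indices that, in some round up to $t$, came no later than the announced index in that round's order.

The two sides of the rectangle after round $t$ are invariant under all permutations that fix $E_t$ pointwise. This follows by induction on the messages. Anecdotes and replies impose conditions only on indices in $E_t$. When one side of the rectangle is invariant, exchangeability makes the other agent's posterior an invariant function of her arrangement.

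Let $\mathcal G$ record the orders, $E_t$, and the restrictions of both arrangements to $E_t$. By invariance, $H_t$ is determined by $\mathcal G$ and the two agents' counts of ones outside $E_t$.

Given the orders, the event $E_t=E$ depends only on the restrictions to $E$. Conditional on $\mathcal G$, the indices outside $E_t$ thus form a $\mathrm{BSC}(\rho)$ model with an updated prior and some allocation $\mathcal D(k_A',k_B',m')$, where

$$\min\{m',k_A'-m',k_B'-m'\}\ge d-|(A\cup B)\cap E_t|.$$

Revealing $\mathcal G$ to both agents cannot increase the error, and it leaves them with exactly the round-0 information of this smaller model. By (2),

$$R_t\ge8\lambda^2\rho^2(1-\rho)^2\big(d-\mathbb E|(A\cup B)\cap E_t|\big).$$

In each round the sender has at least $k-t$ unannounced clues. A clue held only by the receiver precedes all of them with probability at most $1/(k-t+1)$. So a round adds at most $1+k/(k-t+1)\le3$ elements of $A\cup B$ to $E_t$ in expectation. □

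## B PROOFS FOR THE SALIENCE RULE

*Proof of Theorem 3.10.* We may assume that the protocol does not stop. Fix Alice's arrangement $x$, its index set $A$, and the shown index $j$. Let $\mathcal X$ be the set of arrangements that give her reports in rounds 0 and 1, contain $(j,s_j)$, and have at least two clues. This set does not depend on $\gamma$.

Let $y,y'$ be compatible with $x$, have the same round-0 report, and satisfy $p(x,y)\ne p(x,y')$. For $u\in\{y,y'\}$ and $A'\ni j$, let $w_\theta(A',u)$ be the prior probability that the state is $\theta$, Bob holds $u$, and Alice holds a member of $\mathcal X$ with index set $A'$. The factor $\gamma_j$ cancels in Bayes' rule, so Bob's odds in round 2 are

$$\frac{N_1(u)}{N_0(u)},\qquad N_\theta(u)=\sum_{A'}\frac{w_\theta(A',u)}{\gamma(A')}.$$

Consider the rational function $Q(\gamma)=N_1(y)N_0(y')-N_1(y')N_0(y)$. No form $\gamma(A')$ with $A'\ne A$ vanishes identically on the hyperplane $\gamma(A)=0$ in $\mathbb R^n$. On that hyperplane, $\gamma(A)^2Q$ therefore restricts to the constant

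$$w_1(A,y)\,w_0(A,y')-w_1(A,y')\,w_0(A,y). \tag{6}$$

All members of $\mathcal X$ have the same $L_A$, and the pair $(A,u)$ determines $L_{A\cap B}$. By (1), the ratio $w_1(A,u)/w_0(A,u)$ equals the omniscient odds at $(x,u)$. These odds differ for $y$ and $y'$, so (6) is nonzero. Thus $Q$ is a nonzero rational function, and its zero set has measure zero.

There are countably many tuples $(x,j,y,y')$. For $\gamma$ outside the union of their zero sets, all arrangements that Alice considers possible after Bob's round-2 posterior have the same label. Given $(x,y)$, the messages are independent of $\theta$. Her posterior in round 3 is therefore $p(x,y)$, and announcing it makes $L^\star$ public. □

*Proof of Theorem 3.12.* Fix the round-0 reports and the anecdotes. Let $\mathcal X_i$ be the set of arrangements of agent $i$ consistent with them. For $z\in\mathcal X_i$, put $\gamma^i(z)=\sum_{(j,s)\in z}\gamma^i(j,s)$ and $\phi_i(z)=1/\gamma^i(z)$. If she showed no clue, then $\mathcal X_i=\{\emptyset\}$, and we put $\phi_i(\emptyset)=1$.

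**Independence of products.** We claim that the functions $\phi_i(z)\phi_i(z')$, over unordered pairs with repetition allowed, are linearly independent. This is trivial when $|\mathcal X_i|=1$. Otherwise, all members of $\mathcal X_i$ contain the shown clue, and no three vertices of a cube are collinear. So any two or three distinct forms $\gamma^i(z)$ are linearly independent.

Take a linear relation with coefficients $a_{zz'}$. Multiplying by $\gamma^i(z)^2$ and restricting to $\gamma^i(z)=0$ shows that every $a_{zz}$ is zero. Next multiply the relation by $\gamma^i(z)$ and restrict to the same hyperplane. This gives $\sum_{z'\ne z}a_{zz'}\phi_i(z')=0$ there. Multiplying by $\gamma^i(z')$ and restricting further to $\gamma^i(z')=0$ gives $a_{zz'}=0$. This proves the claim.

**Equal reports give an identity.** Write $P_\theta(x_1,\dots,x_N)$ for the joint probability of a state and a profile of arrangements. Note that $P_0$ and $P_1$ have the same support. For each agent $g$, introduce a group of variables $u_g(z)$ with $z\in\mathcal X_g$, and define

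$$M^\theta_{i,x_i}(u)=\sum_{z_{-i}}P_\theta(x_i,z_{-i})\prod_{g\ne i}u_g(z_g).$$

Agent $i$ reports the odds $M^1_{i,x_i}/M^0_{i,x_i}$, evaluated at $u=\phi$. For two of her arrangements, the polynomial

$$M^1_{i,x_i}M^0_{i,x_i'}-M^1_{i,x_i'}M^0_{i,x_i} \tag{7}$$

is homogeneous of degree two in each group $g\ne i$. Different agents have separate saliences. By the claim, if (7) is nonzero, then substituting $u=\phi$ gives a nonzero rational function. After excluding finitely many null sets of saliences, we may thus assume that equal reports force (7) to vanish identically.

**Equal transcripts give equal forecasts.** Let $\mathbf x,\mathbf x'$ be profiles of positive probability with the same transcript. We prove that they have the same omniscient odds, by induction on the number of agents at which they differ. There is nothing to prove if this number is zero. Otherwise choose $i$ with $x_i\ne x_i'$. By (7) and unique factorization, there are polynomials $G,G',E^0,E^1$, with $E^0,E^1$ coprime, such that

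$$M^\theta_{i,x_i}=G\,E^\theta,\qquad M^\theta_{i,x_i'}=G'E^\theta\qquad(\theta=0,1).$$

The left sides are nonzero and homogeneous of degree one in each group $g\ne i$, so their factors are homogeneous in each group too. The agents other than $i$ therefore split into a set $J$, whose groups occur only in $E^0,E^1$, and a set $I$, whose groups occur only in $G,G'$. Writing square brackets for coefficients, we have

$$P_\theta(x_i,z_{-i})=G[z_I]\,E^\theta[z_J],\qquad P_\theta(x_i',z_{-i})=G'[z_I]\,E^\theta[z_J].$$

Let $\mathbf z$ agree with $\mathbf x'$ on $J$ and with $\mathbf x$ elsewhere. Then $P_\theta(\mathbf z)=G[x_I]\,E^\theta[x'_J]\ne0$, and

$$\frac{P_1(\mathbf z)}{P_0(\mathbf z)}=\frac{E^1[x'_J]}{E^0[x'_J]}=\frac{P_1(\mathbf x')}{P_0(\mathbf x')}.$$

Each final report depends only on the reporter's arrangement and the fixed earlier history, so $\mathbf z$ is consistent with the same transcript. It differs from $\mathbf x$ at fewer agents than $\mathbf x'$ does. The induction hypothesis completes the proof. □
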